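\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Routing with Detours in Wireless Networks with Interferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adversarial routing in radio networks in the model of Chlebus, Cholvi, Garncarek, Jurdzi\'nski and Kowalski.
Each packet arrives with a path of at most $L$ links, and it counts once against the injection rate at every node that can interfere with this path.
If packets must follow their paths, then no algorithm guarantees stability at rates above $1/L$.
We show that the dependence on $L$ disappears when a packet may also visit nodes adjacent to its path.
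With such detours, each rate below $1/14$ is sustained in every network by a deterministic distributed algorithm, and a centralized algorithm attains a latency independent of the number $n$ of nodes.
Rates above $1/3$ cannot be guaranteed when $L\ge 3$.
The main step is to reroute and deliver any set of packets of load $\Lambda$ in $\cO(\Lambda+L\log 2L)$ rounds.
If packets may skip nodes of their paths but visit no other nodes, then rates below $1/8$ are still sustainable, but for fixed $L$ and any fixed rate above $1/L$ some networks force latency $n^{2-o(1)}$.
\end{abstract}

\section{Introduction}

Chlebus et al.~\cite{CCGJK} introduced an adversary for multi-hop radio networks whose constraints reflect interferences.
It injects \emph{tours}, which are packets equipped with paths of length at most $L$.
Among the tours injected in any $t$ consecutive rounds, a node may conflict with at most $\rho t+b$.
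They proved that if $\rho L>1$ then, in some networks, every routing algorithm is unstable.

The factor $L$ has a specific origin.
A tour counts once at a node, even when that node conflicts with all of its links.
The unstable network in~\cite{CCGJK} is a clique, where a packet has to make $L$ hops although its destination is adjacent to its source.
We ask whether the factor $L$ survives when the algorithm may correct the paths locally.

Such corrections have a cost.
A node adjacent to many nodes of a path offers a quick way past them, but sending the packet through this node disturbs its other neighbors, whose loads did not account for the packet.
Likewise, replacing all the paths by shortest ones may send all the traffic through one node.
We show that suitable corrections exist nevertheless, in every network.

\paragraph{Related work.}
Adversarial queuing originates with Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}.
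Aiello et al.~\cite{AKOR} and Andrews et al.~\cite{AFGZ} let the algorithm choose the paths in wired networks.
Lim et al.~\cite{LJA} did so in wireless networks, assuming that the traffic admits a feasible schedule.
In these works the adversary's constraint provides feasibility, whereas here feasibility is what needs to be proved.

For wireless routing along fixed paths, Kumar et al.~\cite{KMPS} and Kesselheim~\cite{Kess} measured congestion by adding up the contributions of individual links.
In a clique, such a measure can be $L$ times the load of~\cite{CCGJK}.
Cholvi et al.~\cite{CGJK} observed that the rate $1/L$ is unsatisfactory for long paths.
They obtained rates independent of $L$ for a different adversary, which is constrained on each link, and these rates decrease with the degree or the chromatic number of the network's conflict graph.
We know of no earlier guarantee for the adversary of~\cite{CCGJK} that is independent of both $L$ and the network.

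The closest combinatorial result concerns the secluded paths of Chechik et al.~\cite{CJPP}.
They rerouted a single path through nodes with many neighbors on it, and obtained a path whose degree sum is at most $\sqrt{\Delta}+3$ times the size of the original path's neighborhood, where $\Delta$ is the maximum degree.
We use the same kind of detour, for many interfering paths at once.
Our scheduling step uses the random delays of Leighton et al.~\cite{LMR}.
Our latency lower bound adapts the constructions of Behrend~\cite{Behrend} and of Ruzsa and Szemer\'edi~\cite{RS}; related graphs were applied to shared channels by Alon et al.~\cite{AMS}.

\paragraph{Our results.}
We consider routing \emph{with shortcuts}, where a packet may use links with both ends on its path, and routing \emph{with detours}, where one end on the path suffices.
Let $\varepsilon>0$ be fixed.

Our main result is that any set of tours of load $\Lambda$ can be delivered with detours in $(14+\varepsilon)\Lambda+\cO(L\log 2L)$ rounds, in any network (Theorem~\ref{thm:detours}).
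A line network requires $\Omega(\Lambda+L)$ rounds.
For each fixed $\rho<1/14$, we obtain a centralized online algorithm of latency $\cO(b+L\log 2L)$.
We also obtain a deterministic distributed algorithm of latency $\cO(n+b+L\log n)$, which uses polynomial local computation and long control messages (Theorem~\ref{thm:dynamic}).
These rates are optimal up to a constant factor, since for $L\ge3$ no choice of routes guarantees stability above $1/3$ (Theorem~\ref{thm:third}).

Shortcuts alone give stability for each fixed $\rho<1/8$, with latency $\cO(b+n^2L^2)$.
The exponent of $n$ cannot be lowered when $\rho L>1$, because every such adversary can force latency $n^{2-o(1)}$ on all algorithms restricted to shortcuts (Theorem~\ref{thm:quadratic}).
So for a fixed adversary with $1/L<\rho<1/14$, the best worst-case latency of a centralized algorithm is unbounded on the given paths, is $n^{2-o(1)}$ with shortcuts, and is constant with detours.

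\section{Routing off the Path}

We use the model of~\cite{CCGJK} and change only the set of links that a packet may traverse.
The network is a connected undirected graph $G$ whose nodes are named $1,\ldots,n$.
Initially, a node knows only its name and $n$.
We write $N[v]$ for the set consisting of $v$ and its neighbors.
A \emph{link} $u\to v$ is an edge oriented from its tail $u$ to its head $v$.

Time proceeds in synchronous rounds.
A node hears a message precisely when it is not transmitting and exactly one of its neighbors is.
A message carries control bits and at most one packet.
Packets are indivisible, and each is stored at one node at a time.

\subsection{Shortcuts and detours}

A \emph{tour} $f$ consists of a packet, its injection round, and a simple path $\langle v_0,\ldots,v_k\rangle$ from its source to its destination.
The number $k\ge1$ is the tour's \emph{length}.
We call $B_f=\{v_1,\ldots,v_k\}$ the \emph{body} of~$f$.

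In~\cite{CCGJK}, the packet has to traverse this path.
In routing \emph{with shortcuts}, it may traverse any link with both ends in $\{v_0,\ldots,v_k\}$.
In routing \emph{with detours}, it may traverse any link with at least one end in this set.
The \emph{latency} of a packet is the time from its injection to its delivery.
An algorithm is \emph{stable} if the number of undelivered packets stays bounded.

\subsection{Adversaries}

A node $w$ \emph{conflicts} with a link $u\to v$ if $w\in N[v]$, and it conflicts with a tour if it conflicts with some link of the tour's path.
Thus $w$ conflicts with $f$ exactly when $N[w]$ meets $B_f$.
The \emph{load} of a set of tours is the largest number of them that conflict with one node.

An adversary of type $(\rho,b,L)$, where $0\le\rho\le1$ and $b\ge1$, injects tours of length at most $L$.
The tours injected in any $t$ consecutive rounds must have load at most $\rho t+b$.
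The adversary is \emph{unbalanced} if $\rho L>1$.
Loads always refer to the injected paths, whichever routes the packets take.

\subsection{Interferences}

A \emph{hop} is a move of a packet over a link.
Two hops, or two links, \emph{collide} if the tail of one belongs to $N[v]$, where $v$ is the head of the other.
Hops of distinct packets can be made in the same round if and only if no two of them collide.

\begin{lemma}
\label{lem:color}
Let $H$ be a set of hops of distinct packets.
Suppose that each $H'\subseteq H$ contains at most $c|H'|$ ordered pairs $(e,e')$ with $\tail(e)\in N[\head(e')]$, including the pairs with $e=e'$.
Then $H$ can be carried out in at most $2c$ rounds.
In particular, the first hops of a set of tours of load $\Lambda$ can be made in at most $2\Lambda$ rounds.
\end{lemma}

\begin{proof}
All the pairs $(e,e)$ are counted, so $H'$ has at most $(c-1)|H'|$ pairs of distinct colliding hops.
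Hence each nonempty $H'$ has a hop that collides with at most $2c-2$ others in $H'$.
Remove such hops one by one, and color them greedily in the reverse order.
This uses at most $2c-1$ colors, and each color takes one round.

If $e'$ is the first hop of a tour and $\tail(e)\in N[\head(e')]$, then $\tail(e)$ conflicts with that tour.
So for the first hops we may take $c=\Lambda$.
\end{proof}

We work with average degrees because the load does not bound the maximum number of collisions.
For example, take a one-link tour into a node $v$, and let many other neighbors of $v$ send one packet each to private leaves.
The load is $2$, yet the hop into $v$ collides with all the others.
The analysis of algorithm \textsc{Old-Go-First} in~\cite{CCGJK} bounds the maximum degree by the load, so we do not rely on that analysis.

\section{Limits on Stability and Latency}

We begin with a bound that holds however the routes are chosen.

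\begin{theorem}
\label{thm:third}
If $L\ge3$, $\rho>1/3$ and $n\ge4$, then every algorithm is unstable on the line of $n$ nodes against the adversary of type $(\rho,b,L)$, even if it may use arbitrary routes.
\end{theorem}

\begin{proof}
The adversary injects its $j$th tour in round $\lceil j/\rho\rceil$.
This makes at most $\rho t+1$ injections in any $t$ consecutive rounds, so it is admissible whatever the paths of length at most $L$ are.
Let all the tours follow the same path of three links.
Every packet has to traverse these links, and any two hops over them collide.
Thus about $3\rho t$ hops are requested in $t$ rounds, and at most $t$ of them are made.
\end{proof}

Shortcuts remove the instability in a clique.
The next theorem shows that they cannot provide small latency against any unbalanced adversary.

\begin{theorem}
\label{thm:quadratic}
Fix an unbalanced adversary.
For each sufficiently large $n$, there is a network of $n$ nodes in which this adversary forces latency at least $n^2e^{-\cO(\sqrt{\log n})}$ on every algorithm that routes with shortcuts.
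This holds even for centralized algorithms that know all the injections in advance.
\end{theorem}

\begin{proof}
Let the type be $(\rho,b,L)$.
We construct many chordless paths such that any two links of different paths collide.

Put $m=\lfloor\sqrt{\ln n}\rfloor$, and let $q$ be the largest integer with $(L+1)^{m+1}q^m\le n$.
The vectors in $C=\{0,\ldots,q-1\}^m$ have at most $mq^2$ different Euclidean norms.
So some set $A\subseteq C$ of at least $q^{m-2}/m$ vectors lies on one sphere.

The nodes are the pairs $(i,x)$ with $0\le i\le L$ and $x\in\{0,\ldots,(L+1)q-1\}^m$.
We call $i$ the layer of the node.
Nodes $(i,x)$ and $(j,x')$ are nonadjacent if $j-i\ge2$ and $x'-x=(j-i)a$ for some $a\in A$.
All the other pairs of distinct nodes are adjacent.
Add nodes adjacent to everything to bring the total to $n$.

For each $x\in C$ and $a\in A$, take the path through the nodes $(i,x+ia)$, for $i=0,\ldots,L$.
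It is chordless by construction.
Since $q^m\ge n/(2^m(L+1)^{m+1})$ and $q\le n^{1/m}$, the number of these paths is
\[
P\ \ge\ q^{2m-2}/m\ \ge\ n^2e^{-\cO(\sqrt{\log n})}\ .
\]

Consider two links $(i,u)\to(i+1,u+a)$ and $(i+r,u')\to(i+r+1,u'+a')$ of these paths, with $r\ge0$, and suppose that they do not collide.
Then $r\ge3$, because otherwise the head of the first and the tail of the second are in equal or consecutive layers.
By the definition of the edges, there are $a_1,a_2\in A$ such that
\[
u'+a'-u=(r+1)a_1 \qquad\text{and}\qquad u'-u-a=(r-1)a_2\ .
\]
Subtracting gives $(r+1)a_1=(r-1)a_2+a+a'$.
So $a_1$ is a convex combination of $a_2$, $a$ and $a'$ with positive coefficients.
All four vectors lie on one sphere, and therefore they are equal.
It follows that $u'=u+ra$, so the two links belong to the same path.

The adversary injects one tour for each path, the $j$th one in round $\lceil j/\rho\rceil$.
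The paths have no chords, so every packet has to traverse all its $L$ links.
At most one of these hops is made in a round.
Hence the last delivery occurs no earlier than in round $PL$, and some packet has latency at least $P(L-1/\rho)-1$.
Here $L-1/\rho$ is a positive constant.
\end{proof}

\section{Static Routing}

In this section, the network and a nonempty set $F$ of tours are given, and all the packets are at their sources.
Let $\Lambda$ be the load of $F$ and $L$ the largest length of a tour in $F$.
The neighbors of a source need not conflict with its tour, so we make the first hops separately, by Lemma~\ref{lem:color}.
It remains to move each packet from the first node of its body to the last.

\subsection{Bypasses}

Let $U$ be the union of all the bodies.
For a tour $f$ with path $\langle v_0,\ldots,v_k\rangle$, let $G_f$ be the graph formed by $B_f$ and all the edges of $G$ with one end in $B_f$ and the other in $U$.
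A \emph{bypass} of $f$ is a simple path from $v_1$ to $v_k$ in $G_f$.
Its links are permitted in routing with detours.
It has fewer than $2L$ nodes, since no two consecutive ones lie outside $B_f$.

A set $N[p]$ meets at most $\Lambda$ bodies, so $|N[p]\cap U|\le\Lambda L$.
Every node of $G_f$ conflicts with $f$, so a node belongs to at most $\Lambda$ of the graphs $G_f$.
Consequently, if we choose one bypass for each tour, then these bypasses make at most
\[
s=\Lambda^2L
\]
visits to any set $N[p]$.

Our aim is to choose bypasses so that each pair of visits to equal or adjacent nodes can be charged to one of the two visits, with only $\cO(\Lambda)$ charges per visit.
A visit may then have many other visits nearby, provided that most of them pay for the encounter.
We first achieve this on average over many copies of each tour.

We represent visits by \emph{tokens}.
A token $u$ is placed at a node $\bar u\in U$, and many tokens may share a node.
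For a finite set $T$ of tokens, let $T(p)$ consist of those placed in $N[p]$, and let $T(f)=\bigcup_{p\in B_f}T(p)$.
Each token belongs to $T(f)$ for at most $\Lambda$ tours $f$.
A function applied to a set or a path denotes the sum of its values over the elements or nodes.

The next lemma is what removes the factor $L$.
It says that if the price of each node of a body is covered by nearby tokens, then some bypass can be paid for by counting every token once, however many nodes it helps to cover.
The proof is an interval covering argument, of the kind used for the Hardy--Littlewood maximal inequality.

\begin{lemma}
\label{lem:cover}
Let $y:U\to[0,\infty)$, $h:T\to[0,\infty)$ and $D>0$ satisfy
\begin{equation}
\label{eq:cover}
\sum_{u\in T(p)}\min\{y(p),h(u)\}\ \ge\ D\,y(p)
\end{equation}
for each $p\in B_f$.
Then $f$ has a bypass $Q$ such that
\[
y(Q)\ \le\ \frac1D\sum_{u\in T(f)}\bigl(y(\bar u)+2h(u)\bigr)\ .
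\]
\end{lemma}

\begin{proof}
For a node $p$ of $G_f$, let $\phi(p)$ be the least value of $y$ on a path from $v_1$ to $p$ in $G_f$, counting both ends.
We need to bound $\phi(v_k)$.
Assign to $p$ the interval $J_p=[\phi(p)-y(p),\phi(p)]$.
If $p$ and $w$ are adjacent in $G_f$, then $\phi(w)-y(w)\le\phi(p)$ and $\phi(p)-y(p)\le\phi(w)$, so $J_p$ meets $J_w$.
As $0\in J_{v_1}$, the intervals of the nodes in $B_f$ cover $[0,\phi(v_k)]$.

Disregard the finitely many endpoints of intervals.
For every other $x\in[0,\phi(v_k)]$, let $p(x)$ be the node of $B_f$ with a \emph{longest} interval containing $x$, with ties broken by names.
Then $y(p(x))>0$.
Apply~\eqref{eq:cover} to $p(x)$, divide by $y(p(x))$, and integrate, to obtain
\[
D\,\phi(v_k)\ \le\ \sum_{u\in T(f)}\ \int_{X_u}\min\Bigl\{1,\frac{h(u)}{y(p(x))}\Bigr\}\,dx\ ,
\qquad\text{where } X_u=\{x: u\in T(p(x))\}\ .
\]

Fix a token $u$.
The part of $X_u$ inside $J_{\bar u}$ contributes at most $y(\bar u)$ to its integral.
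Let $X^-$ be the part to the left of $J_{\bar u}$, and suppose that it is nonempty.
For $x\in X^-$, the nodes $p(x)$ and $\bar u$ are adjacent in $G_f$, so $J_{p(x)}$ contains the left end of $J_{\bar u}$.
Among these intervals $J_{p(x)}$, let $J_q$ reach farthest to the left.
Then $X^-\subseteq J_q$.
By the choice of longest intervals, $y(p(x))\ge y(q)$ for all $x\in X^-$.
So $X^-$ contributes at most $y(q)\cdot h(u)/y(q)=h(u)$.
The part of $X_u$ to the right of $J_{\bar u}$ contributes at most $h(u)$ by the symmetric argument.
\end{proof}

\subsection{Charging the interferences}

Fix $\eta>0$ such that $1/\eta$ is an integer.
Tokens $u$ and $u'$ are \emph{close} if $\bar u'\in N[\bar u]$; in particular, a token is close to itself.
For a positive integer $D$, a set $T$ of tokens is \emph{$D$-sparse} if it can be partitioned into groups with the following properties:
\begin{enumerate}
\item
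Each token is close to at most $\eta D$ tokens of its own group.
\item
Each pair of close tokens from different groups can be charged to one of its two members, so that no token receives more than $D$ charges.
\end{enumerate}

Suppose that we add one more bypass for each tour, and let each new token accept up to $D$ charges.
We show that the remaining charges cost an old token only about $3\Lambda$, on average with respect to any given weights and regardless of $D$.

\begin{lemma}
\label{lem:pass}
Let $T$ be $D$-sparse, and let $z$ assign positive weights to its tokens.
For $p\in U$, obtain $W(p)$ from $T(p)$ by deleting its $D$ heaviest tokens, or all of them if there are fewer.
Put $y(p)=z(W(p))$, and let $Q_f$ be a bypass of $f$ that minimizes $y(Q_f)$.
Then
\[
\sum_{f\in F}y(Q_f)\ \le\ (3+\eta)\Lambda\,z(T)\ .
\]
\end{lemma}

\begin{proof}
We verify~\eqref{eq:cover} for $h(u)=Dz(u)$.
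We may assume that $y(p)>0$, so exactly $D$ tokens were deleted from $T(p)$.
If all of them satisfy $h(u)\ge y(p)$, then they contribute $Dy(p)$ to the sum in~\eqref{eq:cover}.
Otherwise, every token of $W(p)$ satisfies $h(u)<y(p)$, as it is no heavier than any deleted token.
Then the tokens of $W(p)$ contribute $Dz(W(p))=Dy(p)$.

Next we bound $\sum_{u\in T}y(\bar u)$.
At most $D$ pairs are charged to $u$, and deleting the $D$ heaviest tokens leaves the least possible weight.
So $y(\bar u)$ is at most the total weight of the tokens $u'$ that are close to $u$ and whose pair with $u$ is not charged to $u$.
A token $u'$ is counted in this way for at most $\eta D$ tokens $u$ of its own group.
It is counted for at most $D$ other tokens, since those pairs are charged to $u'$.
Hence
\[
\sum_{u\in T}y(\bar u)\ \le\ (1+\eta)D\,z(T)\ .
\]
Each token belongs to at most $\Lambda$ sets $T(f)$, so Lemma~\ref{lem:cover} gives
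\[
\sum_{f\in F}y(Q_f)\ \le\ \frac{\Lambda}{D}\sum_{u\in T}\bigl(y(\bar u)+2Dz(u)\bigr)\ \le\ (3+\eta)\Lambda\,z(T)\ ,
\]
as claimed.
\end{proof}

We turn this average into a bound for every token by the method of multiplicative weights~\cite{AHK}.

\begin{lemma}
\label{lem:lists}
In polynomial time, one can compute a positive integer $M$, a list of $M$ bypasses for each tour, with repetitions allowed, and numbers $\theta(p,w)\in[0,1]$ for all nodes $p,w$ on these bypasses, with the following properties:
\begin{enumerate}
\item
If $w\in N[p]$ then $\theta(p,w)+\theta(w,p)=1$, and otherwise $\theta(p,w)=0$.
\item
Each $p$ satisfies $\sum_w c(w)\,\theta(p,w)\le(3+9\eta)\Lambda M$, where $c(w)$ is the number of listed bypasses through $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
The construction has $I=s/\eta^2$ \emph{epochs} of $R$ \emph{passes} each, and $M=IR$.
Here $R$ is a multiple of $1/\eta$, polynomial in $|F|$ and $L$, and large enough that
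\begin{equation}
\label{eq:R}
s\ln(2L|F|IR)\ \le\ \eta^2\Lambda R\ .
\end{equation}
A pass appends one bypass to each list, and places a new token at each node of each of these bypasses.
There are at most $2L|F|IR$ tokens in all.
The tokens of one epoch form a group.
Define the integers
\[
D_i=sR/\eta+(i-1)(3+7\eta)\Lambda R\ .
\]
We maintain the invariant that the tokens placed before epoch $i$ form a $D_i$-sparse set.
The first property of sparsity always holds, because an epoch places at most $sR\le\eta D_i$ tokens in any set $N[p]$.
In the first epoch, we choose arbitrary bypasses.

Consider an epoch $i>1$, and let $T$ be the set of tokens of the earlier epochs.
This set does not change during the epoch.
Start with $z(u)=1$ for all $u\in T$, and perform each pass as follows:
\begin{enumerate}
\item
Choose the bypasses by Lemma~\ref{lem:pass}, for $T$, $D_i$ and the current weights.
\item
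For each new token, placed at a node $p$, and each $u\in T(p)$, charge their pair to $u$ if $u\in W(p)$, and to the new token otherwise.
\item
For each $u\in T$, multiply $z(u)$ by $1+\eta g(u)/s$, where $g(u)$ is the number of charges that $u$ has received in this pass.
\end{enumerate}
A new token receives at most $D_i$ charges in this epoch.
For the tokens of $T$, we have $g(u)\le s$ and
\[
\sum_{u\in T}z(u)g(u)=\sum_{f\in F}y(Q_f)\le(3+\eta)\Lambda\,z(T)\ .
\]
So the total weight at the end of the epoch is at most $|T|\exp(\eta(3+\eta)\Lambda R/s)$.
We use the inequalities
\begin{equation}
\label{eq:exp}
1+\eta x\ \ge\ (1+\eta)^x \quad\text{for } 0\le x\le1\ ,
\qquad\text{and}\qquad
\ln(1+\eta)\ \ge\ \frac{\eta}{1+\eta}\ .
\end{equation}
They show that a token of $T$ that receives $\gamma$ charges during the epoch ends with weight at least $\exp\bigl(\eta\gamma/((1+\eta)s)\bigr)$.
Comparing this with the total weight, and using~\eqref{eq:R}, we obtain
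\[
\gamma\ \le\ (1+\eta)\Bigl((3+\eta)\Lambda R+\frac{s\ln|T|}{\eta}\Bigr)
\ \le\ (1+\eta)(3+2\eta)\Lambda R\ \le\ D_{i+1}-D_i\ .
\]
This proves the invariant.

After the last epoch, define the \emph{share} of a token $u$ in an ordered pair $(u,u')$ of close tokens.
It is $1$ if the pair is charged to $u$, it is $0$ if the pair is charged to $u'$, and it is $1/2$ if both tokens are in one group, which includes the case $u=u'$.
As $sR=\eta^2M$, the shares of a token add up to at most
\[
D_{I+1}+sR=(3+7\eta)\Lambda M+(\eta+\eta^2)M\ \le\ (3+9\eta)\Lambda M\ .
\]
For $w\in N[p]$, let $\theta(p,w)$ be the average share of $u$ over the pairs $(u,u')$ with $\bar u=p$ and $\bar u'=w$.
Set $\theta(p,w)=0$ otherwise.
The first property is immediate.
The sum in the second property is the average total share of a token placed at $p$, so that property holds as well.

A pass consists of sorting and shortest-path computations.
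Each weight is a product of at most $R$ rational numbers with polynomially bounded numerators and denominators.
So the construction takes polynomial time.
\end{proof}

\subsection{A schedule with detours}

We now choose one bypass for each packet and schedule its hops.

\begin{theorem}
\label{thm:detours}
Fix $\varepsilon>0$.
In any network, any set of tours of load at most $\Lambda$ and lengths at most $L$ can be delivered with detours in $(14+\varepsilon)\Lambda+\cO(L\log 2L)$ rounds.
A schedule of $(14+\varepsilon)\Lambda+\cO(L\log n)$ rounds can be computed deterministically in polynomial time.
The implicit constants depend only on $\varepsilon$.
\end{theorem}

\begin{proof}
Make the first hops in $2\Lambda$ rounds, and apply Lemma~\ref{lem:lists}.
Put $d=(3+9\eta)\Lambda$ and $K=2L/\eta$.
Each tour chooses a bypass from its list and a delay $\delta\in\{0,\ldots,K-1\}$, with all choices uniform and independent.
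The $i$th hop of the bypass is assigned to \emph{frame} $\delta+i$.
There are at most $K+2L=(1+\eta)K$ frames, and they are carried out in order.

For a node $p$ on a listed bypass and a frame $j$, define
\[
X_{p,j}=\sum_{e\text{ in frame }j}\theta(p,\head(e))\ ,\qquad
Y_{p,j}=\sum_{e\text{ in frame }j}\theta(p,\tail(e))\ .
\]
Let $Z$ be any of these sums.
It has the form $\sum_fZ_f$, with independent terms $Z_f\in[0,1]$.
A given bypass through $w$ enters $w$ in frame $j$ for at most one delay, and the same holds for leaving $w$.
Therefore $\mathbb{E}Z\le\sum_wc(w)\theta(p,w)/(MK)\le d/K$.

For a parameter $\lambda\ge1$, put $\beta=(1+\eta)(d/K+\lambda/\eta)$.
By~\eqref{eq:exp} and Markov's inequality,
\begin{equation}
\label{eq:tail}
\Pr[Z>\beta]\ \le\ (1+\eta)^{-\beta}\,\mathbb{E}\prod_f(1+\eta Z_f)\ \le\ e^{-\eta\beta/(1+\eta)}\,e^{\eta d/K}\ =\ e^{-\lambda}\ .
\end{equation}

Suppose that none of the sums exceeds $\beta$, and let $H'$ be a set of hops of frame $j$.
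By the first property of $\theta$, the number of pairs $(e,e')$ in $H'$ with $\tail(e)\in N[\head(e')]$ equals
\[
\sum_{e,e'\in H'}\Bigl(\theta(\tail(e),\head(e'))+\theta(\head(e'),\tail(e))\Bigr)\ .
\]
This is at most $\sum_{e\in H'}\bigl(X_{\tail(e),j}+Y_{\head(e),j}\bigr)\le2\beta|H'|$.
By Lemma~\ref{lem:color}, each frame takes at most $4\beta$ rounds.
The length of the whole schedule is then at most
\begin{equation}
\label{eq:length}
2\Lambda+4\beta(1+\eta)K\ =\ 2\Lambda+4(1+\eta)^2\Bigl((3+9\eta)\Lambda+\frac{2L\lambda}{\eta^2}\Bigr)\ .
\end{equation}
Choose $\eta$ so that the coefficient of $\Lambda$ is at most $14+\varepsilon/2$.

It remains to avoid all the events $Z>\beta$.
The Lov\'asz Local Lemma~\cite{EL} says that this is possible if each event is mutually independent of all but at most $\Gamma$ others and has probability at most $1/(4\Gamma)$.
The sums for $p$ depend only on tours that conflict with a node of $N[p]\cap U$, and there are at most $s$ such tours.
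A tour affects the sums for $p$ only if $p$ can be reached from its body in at most two steps within $U$, and there are at most $L(\Lambda L)^2$ such nodes.
So we may take $\Gamma=2(K+2L)\Lambda^4L^4$ and $\lambda=\ln(4\Gamma)=\cO(\log(2\Lambda L))$.
For any $a\ge1$, we have $L\ln\Lambda\le L\ln(aL)+\Lambda/a$.
With a sufficiently large constant $a$, this turns~\eqref{eq:length} into the first bound of the theorem.

For the second bound, we use pessimistic estimators~\cite{Raghavan}.
Take $\lambda=\lceil\log_2(4n(K+2L))\rceil$, which is $\cO(\log n)$ since paths have fewer than $n$ links.
Let $\Phi$ be the sum of the products $\prod_f(1+\eta Z_f)$ over the at most $2n(K+2L)$ sums $Z$.
Then $\mathbb{E}\Phi<(1+\eta)^\beta$, by~\eqref{eq:tail}.
Fix the choices of the tours one at a time, without increasing the conditional expectation of $\Phi$.
A tour has $MK$ options, and the expectations of the products factor, so this takes polynomial time.
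At the end, each sum satisfies $(1+\eta)^Z\le\Phi<(1+\eta)^\beta$.
\end{proof}

\subsection{A schedule with shortcuts}

Without detours, we use the fact that every third link of a chordless path can be active in the same round.
This helps only when there are enough packets to keep these links busy, which explains the additive term below.

\begin{theorem}
\label{thm:shortcuts}
Fix $\varepsilon>0$.
In any network of $n$ nodes, any set of tours of load at most $\Lambda$ and lengths at most $L$ can be delivered with shortcuts in $(8+\varepsilon)\Lambda+\cO(n^2L^2)$ rounds.
\end{theorem}

\begin{proof}
Make the first hops in $2\Lambda$ rounds.
Let $Q_f$ be a shortest path from the first to the last node of $B_f$ in the subgraph induced by $B_f$.
This path is chordless.
Let $m<n^2$ be the number of links, let $d_e$ be the number of paths $Q_f$ that use link $e$, and put $K=\lceil6L/\varepsilon\rceil$.

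We first build a frame in which each link $e$ is available at least $d_e/K$ times.
Choose a random order of the tours and, independently, a random residue $r$ modulo $3$.
Select the $i$th hop $p\to q$ of $Q_f$ if $i\equiv r$ and $f$ comes first among the at most $2\Lambda$ tours that conflict with $p$ or $q$.
Selected hops of one tour do not collide, since its path is chordless.
Suppose that hops $p\to q$ of $f$ and $p'\to q'$ of $f'\ne f$ satisfy $p\in N[q']$.
Then $p$ conflicts with $f'$, and $q'$ conflicts with $f$ because $p\in B_f$.
If both hops were selected, then each of the two tours would precede the other.
So no two selected hops collide, and link $e$ is used with probability at least $d_e/(6\Lambda)$.

Consider the linear program that minimizes $\sum_Ct_C$ subject to $t\ge0$ and $\sum_{C\ni e}t_C\ge d_e/K$ for all $e$, where $C$ ranges over the sets of pairwise noncolliding links.
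The random selection shows that its value is at most $6\Lambda/K$.
A basic optimal solution has at most $m$ nonzero entries.
Rounding them up gives the required frame, of at most $6\Lambda/K+m$ rounds.

Repeat this frame $K+L$ times.
A tour with delay $\delta\in\{0,\ldots,K-1\}$ makes the $i$th hop of $Q_f$ in frame $\delta+i$.
We assign the delays by rounding a vertex of a polytope, as in~\cite{LST}.
The variables $x_{f,\delta}\ge0$ satisfy $\sum_\delta x_{f,\delta}=1$ for each $f$.
For each link $e$ and each frame, the variables that would send a packet over $e$ in this frame must add up to at most $d_e/K$.
The values $x_{f,\delta}=1/K$ are feasible.

A vertex of this polytope has at most $|F|+m(K+L)$ nonzero variables.
So all but at most $m(K+L)$ tours receive a single delay, and these tours are delivered within the frames.
Deliver the others afterwards, one at a time.
The total number of rounds is at most
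\[
2\Lambda+(K+L)(6\Lambda/K+m)+m(K+L)L\ ,
\]
which is at most $(8+\varepsilon)\Lambda+\cO(n^2L^2)$.
\end{proof}

\section{Efficient Dynamic Routing}

Our dynamic algorithm is called \textsc{Step-Aside}.
It borrows the windows and the gossiping of \textsc{Old-Go-First}~\cite{CCGJK}, and uses Theorem~\ref{thm:detours} to move the packets.
It has one parameter $\varepsilon>0$ and needs no information about the adversary.
Each window serves the tours injected during the preceding window, in two phases.

\medskip
\noindent
\emph{Phase~1}, which takes $S(n)$ rounds:
\begin{enumerate}
\item
The nodes transmit their names in turn, so that each node learns its neighbors.
\item
Each node forms a rumor from its list of neighbors and the descriptions of the tours injected into it during the preceding window.
\item
The nodes gossip, so that each of them learns all the rumors.
\end{enumerate}

\noindent
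\emph{Phase~2}:
\begin{enumerate}
\item
Each node computes the deterministic schedule of Theorem~\ref{thm:detours} for these tours.
\item
The nodes execute this schedule, and the window closes when the schedule ends.
\end{enumerate}

All the nodes compute the same schedule, so they agree on the start of the next window.
If rumors may be combined in one message, then $S(n)=5n$ suffices: node $1$ starts a depth-first traversal that collects the rumors, and a second one that distributes them, with one transmitter in each round.
If a message may hold only one rumor, as in~\cite{CCGJK}, then the gossiping algorithm of~\cite{CKPR} gives $S(n)=\cO(n\log^4n)$.

\begin{theorem}
\label{thm:dynamic}
Fix $\varepsilon>0$, and consider any network of $n$ nodes and any adversary of type $(\rho,b,L)$.
\begin{enumerate}
\item
If $(14+\varepsilon)\rho<1$, then \textsc{Step-Aside} and a centralized online algorithm, both routing with detours, attain the respective latencies
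\[
\cO\Bigl(\frac{S(n)+b+L\log n}{1-(14+\varepsilon)\rho}\Bigr)
\qquad\text{and}\qquad
\cO\Bigl(\frac{b+L\log 2L}{1-(14+\varepsilon)\rho}\Bigr)\ .
\]
\item
If $(8+\varepsilon)\rho<1$, then a deterministic distributed algorithm that routes with shortcuts, with unrestricted local computation, attains latency
\[
\cO\Bigl(\frac{b+n^2L^2}{1-(8+\varepsilon)\rho}\Bigr)\ .
\]
\end{enumerate}
In particular, these algorithms are stable at the stated rates.
\end{theorem}

\begin{proof}
Suppose that a window serving tours of load $\Lambda$ lasts at most $\kappa\Lambda+A$ rounds, where $\kappa\rho<1$.
The lengths $t_j$ of the windows satisfy $t_1\le A$ and $t_{j+1}\le\kappa(\rho t_j+b)+A$.
By induction,
\[
t_j\ \le\ \frac{\kappa b+A}{1-\kappa\rho}
\]
for all $j$.
A packet stays in the network during at most two windows, so its latency is at most twice this bound.

For \textsc{Step-Aside}, Theorem~\ref{thm:detours} gives $\kappa=14+\varepsilon$ and $A=S(n)+\cO(L\log n)$.
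The centralized algorithm replaces Phase~1 by one idle round and uses the shorter schedule of that theorem, so that $A=\cO(L\log 2L)$.
For the second part, the nodes use the lexicographically first shortest schedule with shortcuts in Phase~2.
Theorem~\ref{thm:shortcuts} then gives $\kappa=8+\varepsilon$ and $A=\cO(n^2L^2)$.
\end{proof}

\section{Conclusion}

The decay of the sustainable rate with $L$ in~\cite{CCGJK} comes from the requirement that a packet traverse every link of its path.
Shortcuts suffice for stability at a constant rate.
Against unbalanced adversaries they can force nearly quadratic latency, and at rates below $1/14$ detours through adjacent nodes avoid this cost.

We have not determined the best constant.
For each $L\ge3$, the supremum of the rates that can be sustained in all networks lies between $1/8$ and $1/3$, whether one allows shortcuts, detours or arbitrary routes.
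We also do not know whether the bound in Theorem~\ref{thm:detours} can be improved to $\cO(\Lambda+L)$, which would match the bound of~\cite{LMR} for wired networks.

\end{document}
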